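# Sharp Transfer Guarantees for Robust Successor Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-shot transfer in Reinforcement Learning (RL) asks an agent to act well in a new task using only what it has stored about a library of earlier ones. The robust successor features of Nikulski et al. (2026) let the new task differ in both its reward and its transition kernel. Their bound for Generalized Policy Improvement (GPI) is cubic in the effective horizon, and it depends on the library task whose dynamics are furthest from the target. We determine the exact worst case of the same policy, which is quadratic in the horizon. We then give a penalized rule whose bound depends only on the best library task and is minimax optimal, constants included. Finally, we introduce *tangent successor features*, which have the same size and restore the GPI property up to an error quadratic in the dynamics mismatch. With them, $O(\alpha^{-D/2})$ library tasks give accuracy $\alpha$ from a given initial state on a $D$-dimensional task family, where covering arguments need $O(\alpha^{-D})$. The exponent $D/2$ is optimal.

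## 1 Introduction

An RL agent that has solved several tasks should not need to start again when the next one is similar. How much it loses by reusing old solutions depends on what has changed, and two bodies of work quantify this loss.

When the *reward* changes, successor features (SFs) evaluate every stored policy on the new task with one inner product (Barreto et al., 2017; Borsa et al., 2019). GPI turns these evaluations into a policy that is at least as good as each stored one. Its loss is therefore controlled by the closest task in the library.

When the *dynamics* change, the simulation lemma bounds the loss of a single policy optimized in the wrong model (Kearns and Singh, 2002; Lobel and Parr, 2024). This bound is linear in the model error and quadratic in the effective horizon $H=1/(1-\gamma)$.

Nikulski et al. (2026) treat both changes together through robust SFs. Their main theorem contains a term of order $H^3\max_j\kappa_j$, where $\kappa_j$ is the dynamics mismatch of library task $j$. This leaves open whether the third power is needed, whether distant tasks must be harmful, and how many tasks a library needs.

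In this work we answer these questions. Our contributions are the following:

- The **exact worst case of GPI** with robust SFs. Under the same hypotheses as Nikulski et al., the factor $H^3$ becomes $H^2$ and one of their four terms disappears (Thm. 1). The new bound is attained (Thm. 3).
- A **minimax optimal rule**, calibrated GPI, whose reward, dynamics and approximation errors are all those of the best single library task (Thm. 2). No rule that uses the same data has a smaller bound (Thm. 3).
- A **second-order GPI theorem** for tangent SFs (Thm. 4). It halves the exponent of the library size, both for designed libraries and for libraries sampled from an arbitrary task distribution (Thm. 5). The new exponent is optimal (Thm. 6).

**Structure.** Section 2 recalls the setting and the bound to be improved. Section 3 analyzes robust SFs, Section 4 develops tangent SFs, and Section 5 discusses limitations. All proofs are in Appendix A.

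**Notation.** Vectors are bold columns, and $\mathbf 1$ is the all-ones vector. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. For a function $f$ of a state and an action, $f(s,\pi):=\sum_a\pi(a|s)f(s,a)$. Inequalities between functions hold pointwise.

## 2 Preliminaries

We follow the model of Nikulski et al. (2026). Further related work is in Appendix B.

### 2.1 Linear Markov Decision Processes (MDPs)

Fix finite state and action sets $\mathcal S,\mathcal A$, a discount $\gamma\in(0,1)$, and features $\phi(s,a,s')\in\mathbb R^d$ and $\varphi(s,a,s')\in\mathbb R^k$. The task $M_{\mathbf w,\mathbf p}$ has reward and transition kernel

$$R_{\mathbf w}(s,a,s')=\phi(s,a,s')^\top\mathbf w,\qquad P_{\mathbf p}(s'|s,a)=\varphi(s,a,s')^\top\mathbf p.$$

Here $\mathbf w\in\mathbb R^d$, and $\mathbf p$ is any point of the probability simplex for which $P_{\mathbf p}$ is a kernel. Let

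$$\phi_{\max}=\max_{s,a,s'}\|\phi(s,a,s')\|,\qquad L_\varphi=\max_{s,a}\sum_{s'}\|\varphi(s,a,s')\|.$$

Since $\|\mathbf p\|\le1$ and probabilities sum to one, $L_\varphi\ge1$. Values without a task subscript, such as $V^*$ and $Q^\pi$, refer to the target task $M_{\mathbf w,\mathbf p}$.

### 2.2 Robust Successor Features

A library $\mathcal C$ consists of reference tasks $(\mathbf z_j,\mathbf q_j)$, $j=1,\dots,N$, with optimal policies $\pi_j$. Let $\psi_j(s)$ be the expected discounted sum of $\phi$ from $s$ under $\pi_j$ and $P_{\mathbf q_j}$. The robust SFs are the $k\times d$ matrices

$$\tau_j(s,a)=\sum_{s'}\varphi(s,a,s')\big[\phi(s,a,s')+\gamma\psi_j(s')\big]^\top. \tag{1}$$

Given approximations $\tilde\tau_j$, a GPI policy satisfies

$$\pi(s)\in\arg\max_a\max_j\ \mathbf p^\top\tilde\tau_j(s,a)\,\mathbf w. \tag{2}$$

Let $\rho_j=\max_{s,a}\|\tilde\tau_j(s,a)-\tau_j(s,a)\|$ and $\kappa_j=\min(2,L_\varphi\|\mathbf p-\mathbf q_j\|)$. Theorem 1 of Nikulski et al. states that

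$$\begin{aligned}Q^*-Q^\pi\le{}&2H\phi_{\max}\min_j\big(\|\mathbf w-\mathbf z_j\|+H\kappa_j\|\mathbf z_j\|\big)\\&+2\gamma H^3\phi_{\max}\|\mathbf w\|\max_j\kappa_j+2H\|\mathbf w\|\max_j\rho_j.\end{aligned} \tag{3}$$

We bound $V^*-V^\pi$ instead. This is stronger, because $Q^*-Q^\pi\le\gamma\max_s(V^*-V^\pi)(s)$.

### 2.3 Task Mismatch

Exact constants are easiest to state with the following quantities.

**Definition 1 (Mismatch bounds).** Nonnegative numbers $\omega,\delta_j,\epsilon_j,\eta_j$, with $\epsilon_j\le1$, are *mismatch bounds* if:

- $R_{\mathbf w}$ takes values in an interval of length $\omega$;
- $R_{\mathbf w}-R_{\mathbf z_j}$ takes values in an interval of length $\delta_j$;
- $\frac12\|P_{\mathbf p}(\cdot|s,a)-P_{\mathbf q_j}(\cdot|s,a)\|_1\le\epsilon_j$ for all $s,a$;
- $|\mathbf x^\top(\tilde\tau_j-\tau_j)(s,a)\,\mathbf w|\le\eta_j$ for all $s,a$ and $\mathbf x\in\{\mathbf p,\mathbf q_j\}$.

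We write $H_j=1/(1-\gamma+\gamma\epsilon_j)\le H$, $\bar\epsilon=\max_j\epsilon_j$ and $\bar\eta=\max_j\eta_j$.

This adds no assumption. By Cauchy–Schwarz, one valid choice is

$$\omega=2\phi_{\max}\|\mathbf w\|,\quad\delta_j=2\phi_{\max}\|\mathbf w-\mathbf z_j\|,\quad\epsilon_j=\kappa_j/2,\quad\eta_j=\|\mathbf w\|\rho_j. \tag{4}$$

## 3 Policy Improvement with Robust Successor Features

The proof of Eq. 3 treats the effect of changed dynamics, which has order $H^2\kappa_j$, as an arbitrary evaluation error. GPI then multiplies it by $H$. However, the corresponding Bellman residual has order only $H\kappa_j$, and it is the residual that accumulates over time.

**Theorem 1.** *Every GPI policy (Eq. 2) satisfies*

$$V^*-V^\pi\le2\bar\eta+\gamma\Gamma_{\rm gpi},\qquad\Gamma_{\rm gpi}:=\min_j\big(H\delta_j+HH_j\epsilon_j\omega\big)+H\big(H\bar\epsilon\omega+2\bar\eta\big).$$

*In particular,*

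$$V^*-V^\pi\le2\gamma H\phi_{\max}\min_j\|\mathbf w-\mathbf z_j\|+2\gamma H^2\phi_{\max}\|\mathbf w\|\max_j\kappa_j+2H\|\mathbf w\|\max_j\rho_j. \tag{5}$$

Compared with Eq. 3, the term in $\|\mathbf z_j\|$ is gone and the cubic term is divided by $H$.

The maximum over the library remains, because a distant task can promise values that the target dynamics do not deliver. To remove it, we charge each task for its own mismatch. Let $c_j=H_j(H\epsilon_j\omega+2\eta_j)$ and

$$\ell_j(s,a)=\max\Big\{\mathbf q_j^\top\tilde\tau_j(s,a)\mathbf w+\eta_j-c_j,\ \ \mathbf p^\top\tilde\tau_j(s,a)\mathbf w-\eta_j-\gamma c_j\Big\}. \tag{6}$$

A *calibrated GPI* policy satisfies $\pi(s)\in\arg\max_a\max_j\ell_j(s,a)$.

**Theorem 2.** *Every calibrated GPI policy satisfies*

$$V^*-V^\pi\le\min_j\big(2\eta_j+\gamma\Gamma_j\big),\qquad\Gamma_j:=H\delta_j+2H_j\big(H\epsilon_j\omega+\eta_j\big).$$

*In particular, with the choice in Eq. 4,*

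$$V^*-V^\pi\le2H\min_j\left(\gamma\phi_{\max}\|\mathbf w-\mathbf z_j\|+\frac{\gamma\phi_{\max}\|\mathbf w\|\,\kappa_j}{1-\gamma+\gamma\kappa_j/2}+\|\mathbf w\|\rho_j\right). \tag{7}$$

*If the $\eta_j$ are unknown and the rule sets them to zero, the bound for $\eta_j=0$ holds with the additional term $2H\bar\eta$.*

Adding tasks can only improve Eq. 7. For $\delta_j=\eta_j=0$ and $\omega=1$, the expression $\gamma\Gamma_j$ equals the upper bound of Lobel and Parr (2024) for a policy optimized in the wrong model. Thm. 2 achieves it for a composed policy and accounts for reward and approximation errors as well.

Neither theorem can be improved. A *zero-shot rule* is any map that returns a deterministic policy when given $\mathbf w$, $\mathbf p$, the library weights, the complete tables $\tilde\tau_j$, and the scalar constants above. It does not receive $\phi$ and $\varphi$, with which it could simply solve the target.

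**Theorem 3.** *Fix $\gamma\in(0,1)$, $\omega=1$, $\delta,\eta\ge0$ and $0\le\epsilon\le\bar\epsilon\le1$.*

*(a) Consider one reference task with $(\delta_1,\epsilon_1,\eta_1)=(\delta,\epsilon,\eta)$, and suppose $\Gamma_1\le H$. For every zero-shot rule there is an instance with these mismatch bounds on which the rule loses at least $2\eta+\gamma\Gamma_1$ at some state.*

*(b) Consider two reference tasks with bounds $(\delta,\epsilon,\eta)$ and $(\delta,\bar\epsilon,\eta)$, and suppose $\Gamma_{\rm gpi}\le H$. There is an instance with these mismatch bounds on which a GPI policy loses $2\eta+\gamma\Gamma_{\rm gpi}$ at some state.*

*The instances have six states, two actions, $\phi_{\max}\le\sqrt2$, $\|\mathbf w\|=1$, $\|\mathbf w-\mathbf z_j\|=\delta$, $\kappa_j\le10\epsilon_j$ and $\rho_j\le4\eta$.*

The conditions on $\Gamma$ exclude only the range where the upper bounds exceed $\gamma H$, and no policy can lose more than $H$. The last sentence of the theorem shows that the powers of $H$ in Eqs. 5 and 7 are also optimal.

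Part (b) with $\delta=\epsilon=\eta=0$ and $\bar\epsilon=1-\gamma$ separates the two rules. The features are exact and the library contains the target itself. Yet one additional task can make GPI lose $\gamma H$, while calibrated GPI is optimal.

## 4 Tangent Successor Features

Thm. 3 settles the worst case for a prescribed reference task and target. It does not say that a *single* family of MDPs can be this hard at all of its targets. To exploit that difference, we need to compare the library policies more accurately on the target.

We apply the successor construction a second time, with $\tau_j$ as the feature:

$$\Sigma_j(s,a)=\tau_j(s,a)+\gamma\sum_{s'}P_{\mathbf q_j}(s'|s,a)\,\Sigma_j(s',\pi_j). \tag{8}$$

This is ordinary policy evaluation in the reference task. The *tangent successor features* are

$$\sigma_j=\mathbf 1\mathbf q_j^\top\tau_j+(I-\mathbf 1\mathbf q_j^\top)\,\Sigma_j.$$

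They are again $k\times d$ matrices, and they do not depend on the target. Since $\mathbf p^\top\mathbf 1=1$,

$$\mathbf p^\top\sigma_j\mathbf w=\mathbf q_j^\top\tau_j\mathbf w+(\mathbf p-\mathbf q_j)^\top\Sigma_j\mathbf w. \tag{9}$$

Robust SFs correct for the new dynamics in the first transition only. Eq. 9 corrects every transition to first order.

Let $b_j=\gamma H^3\phi_{\max}\|\mathbf w\|\kappa_j^2$. Given approximations with $\|\tilde\sigma_j-\sigma_j\|\le\rho'$, a *tangent GPI* policy satisfies

$$\pi(s)\in\arg\max_a\max_j\big[\mathbf p^\top\tilde\sigma_j(s,a)\mathbf w-b_j\big].$$

**Theorem 4.** *Every tangent GPI policy satisfies*

$$V^\pi\ge\max_j\Big(V^{\pi_j}-2\gamma H^3\phi_{\max}\|\mathbf w\|\kappa_j^2\Big)-2H\|\mathbf w\|\rho'.$$

Here $V^{\pi_j}$ is the true value of $\pi_j$ in the target. The guarantee of Barreto et al. (2017) therefore survives a change of dynamics up to second order.

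We now turn to the size of the library. For the rest of this section, reward weights are nonzero, $\phi_{\max}>0$, and reference policies take the first optimal action in a fixed order. We use exact features; approximation adds $2H\|\mathbf w\|\rho'$ to the loss. The *relative loss* at a state $s$ is

$$\frac{V^*(s)-V^\pi(s)}{H\phi_{\max}\|\mathbf w\|}\in[0,2].$$

Up to rescaling of the reward, a task has $D=d+k-2$ parameters, and we assume $D\ge1$. Combining Eq. 7 or the simulation lemma with a cover of the task space gives relative loss $\alpha$ with $O_{d,k}\big((HL_\varphi)^{k-1}\alpha^{-D}\big)$ tasks. Tangent GPI halves the exponent of $\alpha$.

**Theorem 5.** *Let $C_0=2d(40d)^D(HL_\varphi)^{k-1}$. Fix a state $s$ and $\alpha\in(0,2]$.*

*(a) There is a library of at most $C_0\,\alpha^{-D/2}$ tasks with which tangent GPI has relative loss at most $\alpha$ at $s$, for every target.*

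*(b) Let the target and $N$ reference tasks be drawn independently from any one distribution. The relative loss of tangent GPI at $s$ exceeds $\alpha$ with probability at most $C_0\,\alpha^{-D/2}/N$. If $D\ge3$, its expectation is at most $3(C_0/N)^{2/D}$.*

*Both parts also hold with an initial distribution in place of $s$.*

The theorem needs no action gap, no uniqueness of optimal policies and no density for the task distribution. Its constant does not depend on $|\mathcal S|$ or $|\mathcal A|$.

**Theorem 6.** *For all $d,k$ with $D\ge1$ there is $c_0>0$ such that the following hold for every $N$ and $\gamma$.*

*(a) For every zero-shot rule, even one given the exact $\tau_j$ and $\sigma_j$, there are features with $L_\varphi\le k$, a state $s_0$ and a task distribution with the following property. In the setting of Thm. 5(b), the relative loss at $s_0$ is at least $c_0\gamma N^{-2/D}$ with probability at least $1/4$.*

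*(b) There are features with $L_\varphi\le k$ and a state $s_0$ with the following property. Take any library of $N$ tasks and any score that depends on the action $a$ only through $(\tau_j(s,a),\sigma_j(s,a))_j$. For some target, some greedy policy for this score has relative loss at least $c_0\gamma N^{-2/D}$ at $s_0$.*

Part (b) covers GPI, calibrated GPI and tangent GPI.

## 5 Discussion

**Initial states.** Thms. 1, 2 and 4 hold at all states simultaneously. Thm. 5 concerns one initial state or distribution at a time, and the library in its part (a) may depend on that choice.

**Horizon.** Thm. 6 establishes the exponent of $N$. We do not claim that the factor $(HL_\varphi)^{k-1}$ in $C_0$ is optimal.

**Learning.** Our results are theoretical and take the approximation error as given. Entries of $\sigma_j$ can be larger than those of $\tau_j$ by a factor of order $H$, so they may need more data to learn. The sample complexity and the empirical behavior of the new rules remain to be studied.

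## Appendix A. Theoretical Results

We begin with a comparison of Bellman backups (Lem. 1), an upper bound on the optimal value (Lem. 2) and a lower bound for greedy policies (Lem. 3). These give Thms. 1 and 2, and an explicit construction gives Thm. 3. A residual estimate for tangent SFs (Lem. 4) then gives Thms. 4 and 5. A second construction gives Thm. 6.

**Remark 1 (Notation).** Let $R_{\mathbf w}$ take values in $[r_-,r_-+\omega]$, and put $v_-=Hr_-$ and $v_+=v_-+H\omega$. For $U:\mathcal S\to\mathbb R$, define

$$(B_{\mathbf q}U)(s,a)=\sum_{s'}P_{\mathbf q}(s'|s,a)\big[R_{\mathbf w}(s,a,s')+\gamma U(s')\big].$$

This map is monotone, and $B_{\mathbf q}(U+x)=B_{\mathbf q}U+\gamma x$ for constants $x$. Let $V_j=\psi_j^\top\mathbf w\in[v_-,v_+]$ be the value of $\pi_j$ in $M_{\mathbf w,\mathbf q_j}$. By Eq. 1,

$$F_j:=\mathbf p^\top\tau_j\mathbf w=B_{\mathbf p}V_j,\qquad G_j:=\mathbf q_j^\top\tau_j\mathbf w=B_{\mathbf q_j}V_j,\qquad G_j(s,\pi_j)=V_j(s).$$

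We write $\tilde F_j,\tilde G_j$ for the same contractions of $\tilde\tau_j$.

The first lemma is a one-step form of the overlap argument of Lobel and Parr (2024).

**Lemma 1.** *Suppose $P_{\mathbf q}$ and $P_{\mathbf q'}$ are within total variation distance $\epsilon\le1$ at every $(s,a)$. If $U,V:\mathcal S\to[v_-,v_+]$ satisfy $V-U\le x$ for a real number $x$, then*

$$B_{\mathbf q}V-B_{\mathbf q'}U\le\gamma(1-\epsilon)x+H\epsilon\omega.$$

*Proof.* Fix $(s,a)$. The pointwise minimum of the two distributions has mass at least $1-\epsilon$. Scale it to a measure $m$ of mass exactly $1-\epsilon$. Each distribution is then $m$ plus a nonnegative remainder of mass $\epsilon$.

On $m$ the rewards cancel, and the contribution is at most $\gamma(1-\epsilon)x$. Both $R_{\mathbf w}+\gamma V$ and $R_{\mathbf w}+\gamma U$ lie in $[v_-,v_+]$, so the remainders contribute at most $H\epsilon\omega$. $\square$

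**Lemma 2.** *For every $j$ and $s$,*

$$V^*(s)\le\max_aF_j(s,a)+\gamma\big(H\delta_j+HH_j\epsilon_j\omega\big).$$

*Proof.* Let $W=V^*_{\mathbf w,\mathbf q_j}$ and $x=\max_s(V^*-W)(s)$. The optimality equations and Lem. 1 give $x\le\gamma(1-\epsilon_j)x+H\epsilon_j\omega$. Hence $x\le HH_j\epsilon_j\omega$.

Let $R_{\mathbf w}-R_{\mathbf z_j}$ take values in $[t,t+\delta_j]$. Then $W\le V^*_{\mathbf z_j,\mathbf q_j}+H(t+\delta_j)$. Since $\pi_j$ is optimal for its own task, $V_j\ge V^*_{\mathbf z_j,\mathbf q_j}+Ht$. Therefore

$$V^*\le V_j+H\delta_j+HH_j\epsilon_j\omega.$$

Apply $B_{\mathbf p}$ and maximize over actions. $\square$

**Definition 2 (Certified score).** A function $\ell(s,a)$ is *certified* by $U:\mathcal S\to\mathbb R$ if

$$\text{(i)}\quad\ell\le B_{\mathbf p}U,\qquad\qquad\text{(ii)}\quad U(s)\le\max\{v_-,\max_a\ell(s,a)\}\ \text{ for all }s.$$

The next lemma uses the monotonicity argument behind the GPI theorem of Barreto et al. (2017). The scores need not be values of any policy.

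**Lemma 3.** *Let $\ell_1,\dots,\ell_N$ be certified, and put $\ell=\max_j\ell_j$. Suppose $\ell(s,\pi)\ge\max_a\ell(s,a)-\zeta$ for all $s$, where $\zeta\ge0$. Then*

$$V^\pi(s)\ge\max_a\ell(s,a)-H\zeta.$$

*Proof.* Let $U_j$ certify $\ell_j$. Put $U=\max\{v_-,U_1,\dots,U_N\}$ and $(TU)(s)=(B_{\mathbf p}U)(s,\pi)$. By (i) and monotonicity, $B_{\mathbf p}U\ge\ell$. Also $B_{\mathbf p}U\ge r_-+\gamma v_-=v_-$. Together with (ii), this gives

$$(TU)(s)\ge\max\{v_-,\max_a\ell(s,a)\}-\zeta\ge U(s)-\zeta.$$

The map $T$ is a monotone $\gamma$-contraction with fixed point $V^\pi$, so iteration gives $V^\pi\ge U-H\zeta$. One more application of $T$ gives

$$V^\pi(s)\ge(TU)(s)-\gamma H\zeta\ge\max_a\ell(s,a)-H\zeta.\qquad\square$$

### Proof of Theorem 1

Let $c=H(H\bar\epsilon\omega+2\bar\eta)$ and $\ell_j=\tilde F_j-\bar\eta-\gamma c$. The shift does not depend on $j$, so a GPI policy is greedy for $\max_j\ell_j$.

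We check that $U_j=V_j-c$ certifies $\ell_j$. Condition (i) holds because $\ell_j\le F_j-\gamma c=B_{\mathbf p}U_j$. For (ii), Lem. 1 with $x=0$ gives $F_j\ge G_j-H\bar\epsilon\omega$, so

$$\ell_j(s,\pi_j)\ge V_j(s)-H\bar\epsilon\omega-2\bar\eta-\gamma c=V_j(s)-c.$$

Lem. 3 now gives $V^\pi(s)\ge\max_aF_j(s,a)-2\bar\eta-\gamma c$ for every $j$. Subtract this from Lem. 2 and minimize over $j$.

Eq. 5 follows from Eq. 4, $H_j\epsilon_j\le H\bar\epsilon$ and $1+\gamma H=H$. $\square$

### Proof of Theorem 2

We check that $U_j=\max\{V_j-c_j,v_-\}$ certifies the score in Eq. 6. For (ii), the first entry of that score gives

$$\ell_j(s,\pi_j)\ge G_j(s,\pi_j)-c_j=V_j(s)-c_j.$$

For (i), we bound both entries. Monotonicity gives

$$B_{\mathbf p}U_j\ge F_j-\gamma c_j\ge\tilde F_j-\eta_j-\gamma c_j.$$

Moreover, $U_j\in[v_-,v_+]$ and $V_j-U_j\le c_j$. By Lem. 1 and the definition of $c_j$,

$$B_{\mathbf p}U_j\ge G_j-\gamma(1-\epsilon_j)c_j-H\epsilon_j\omega=G_j-c_j+2\eta_j\ge\tilde G_j+\eta_j-c_j.$$

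Lem. 3 and the second entry of Eq. 6 now give $V^\pi(s)\ge\max_aF_j(s,a)-2\eta_j-\gamma c_j$ for every $j$. Subtracting this from Lem. 2 proves the bound. Eq. 7 follows from Eq. 4 and $1+\gamma H_j\le H$.

If the rule sets $\eta_j=0$, its scores are within $\bar\eta$ of the certified scores built from the exact $\tau_j$. Lem. 3 with $\zeta=2\bar\eta$ gives the last claim. $\square$

### Proof of Theorem 3

**Parameters.** In part (a), let $c=H_1(H\epsilon+2\eta)$, $e=0$ and $\Gamma=\Gamma_1$. In part (b), let $c=H(H\bar\epsilon+2\eta)$, $e=\bar\epsilon$ and $\Gamma=\Gamma_{\rm gpi}$. Since $H_j\epsilon_j$ increases with $\epsilon_j$, in both parts

$$\Gamma=c+H\delta+HH_1\epsilon.$$

Because $H-HH_1\epsilon=H_1(1-\epsilon)$, the hypothesis $\Gamma\le H$ is equivalent to

$$c+H\delta\le H_1(1-\epsilon). \tag{10}$$

In both parts $c\ge H_1(H\epsilon+2\eta)$, so Eq. 10 gives $\epsilon<1/2$ and $2\eta\le1-\epsilon$. It also gives $c\le H$ and $e<1-\epsilon$.

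**Common construction.** Let $\varphi=(K_1,\dots,K_5)$, where the $K_i$ are transition kernels described below. Set $\mathbf w=(1,0)$, $\mathbf z_1=\mathbf z_2=(1,-\delta)$, and

$$\mathbf p=(1-\epsilon-e,\epsilon,0,e,0),\quad\mathbf q_1=(1-\epsilon-e,0,\epsilon,e,0),\quad\mathbf q_2=(1-\epsilon-e,0,\epsilon,0,e).$$

Part (a) uses only the first reference task.

The states are $s_0,s_A,s_B$ and three absorbing states $s_+,s_-,s_\circ$. Every transition into $s_+$, $s_-$ or $s_\circ$, including self-loops, has features $(1,0)$, $(0,1)$ or $(0,0)$, respectively. Unspecified features are zero, and the five kernels agree unless stated otherwise.

At $s_0$, the *good* action leads to $s_A$ with features $(2\eta,0)$. The *bad* action leads to $s_B$ with zero features.

At $s_A$ there are two actions:

- *Wait* stays at $s_A$ with features $(c/H,0)$.
- *Try* leads to $s_+$ under $K_2$ and to $s_-$ under $K_3$. Under the other kernels it stays with features $(t,1)$, where $t=(c+H\delta)/(H_1(1-\epsilon))$. By Eq. 10, $t\in[0,1]$.

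Under either reference kernel, always waiting has SFs $(c,0)$ and always trying has SFs $(c+H\delta,H)$. Both have value $c$ for $\mathbf z_j$. We let the reference policies wait, so $\psi_j(s_A)=(c,0)$.

In the target, always trying has value $H_1((1-\epsilon)t+\epsilon H)=\Gamma$. Hence

$$V^*(s_0)\ge2\eta+\gamma\Gamma. \tag{11}$$

We will define $s_B$ so that a policy choosing the bad action at both $s_0$ and $s_B$ has $V^\pi(s_0)=0$. By Eq. 11, it then suffices to make the agent choose such a policy.

**Part (a).** At $s_B$, both actions lead to $s_\circ$ under $K_2$ and to $s_+$ under $K_3$, and otherwise stay. Staying has features $(2\eta/(1-\epsilon),0)$ for the good action and zero features for the bad one.

The good action is optimal in the reference task, and

$$\psi_1(s_B)=\big(H_1(2\eta+\epsilon H),0\big)=(c,0)=\psi_1(s_A).$$

Consequently, at both $s_0$ and $s_B$, the good action exceeds the bad one by exactly $2\eta$ in $F_1$ and in $G_1$. At each of these two states, let $\tilde\tau_1$ assign to both actions the average of their two matrices. Elsewhere let $\tilde\tau_1=\tau_1$. Then $\eta_1=\eta$ is a valid bound.

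Swapping the action labels at $s_0$, at $s_B$, or at both gives four instances with identical input to the rule. In one of them, the policy it returns chooses the bad action at both states.

**Part (b).** At $s_B$, the bad action stays with zero features. The good action leads to $s_\circ$ under $K_4$ and to $s_+$ under $K_5$. Under the other kernels it leads to $s_+$ with probability $(c/H-\bar\epsilon)/(1-\bar\epsilon)\in[0,1]$, and otherwise to $s_\circ$.

The good action thus reaches $s_+$ with probability $c/H-\bar\epsilon$ under $\mathbf p$ and $\mathbf q_1$, and with probability $c/H$ under $\mathbf q_2$. It is optimal in both reference tasks, and $V_1(s_B)\le V_2(s_B)=c$. Since $c-H\bar\epsilon=\gamma c+2\eta$, at both $s=s_0$ and $s=s_B$ we have

$$\max_jF_j(s,\text{good})=\gamma c+2\eta,\qquad\max_jF_j(s,\text{bad})=\gamma c.$$

At these states, obtain $\tilde\tau_j$ from $\tau_j$ by subtracting $\eta\mathbf 1\mathbf w^\top$ for the good action and adding it for the bad one. Elsewhere let $\tilde\tau_j=\tau_j$. Choosing the bad action at both states now satisfies Eq. 2. The loss is at least $2\eta+\gamma\Gamma$, and Thm. 1 gives equality.

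**Mismatch bounds.** In both parts, $R_{\mathbf w}\in[0,1]$, $R_{\mathbf w}-R_{\mathbf z_j}\in\{0,\delta\}$ and $\phi_{\max}\le\sqrt2$. The total variation distances from the target are at most $\epsilon$ for $\mathbf q_1$ and $\bar\epsilon$ for $\mathbf q_2$. Also $L_\varphi\le5$ and $\|\mathbf p-\mathbf q_j\|\le2\epsilon_j$, so $\kappa_j\le10\epsilon_j$. Finally, $\rho_j\le\max\{\sqrt5\,\eta,\sqrt3\,\eta/(1-\epsilon)\}\le4\eta$. $\square$

### Proof of Theorem 4

**Lemma 4.** *Let $E_j=\mathbf p^\top\sigma_j\mathbf w$ and $\hat V_j(s)=E_j(s,\pi_j)$. Then*

$$|B_{\mathbf p}\hat V_j-E_j|\le(1-\gamma)b_j\qquad\text{and}\qquad|\hat V_j-V^{\pi_j}|\le b_j.$$

*Proof.* Let $Z=(\mathbf p-\mathbf q_j)^\top\Sigma_j\mathbf w$. By Eq. 8,

$$Z(s,a)=(F_j-G_j)(s,a)+\gamma\sum_{s'}P_{\mathbf q_j}(s'|s,a)Z(s',\pi_j).$$

The two kernels are within $\kappa_j$ in $\ell_1$, and $|R_{\mathbf w}+\gamma V_j|\le H\phi_{\max}\|\mathbf w\|$. Hence $|F_j-G_j|\le\kappa_jH\phi_{\max}\|\mathbf w\|$, and so $|Z|\le\kappa_jH^2\phi_{\max}\|\mathbf w\|$.

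By Eq. 9, $E_j=G_j+Z$ and $\hat V_j=V_j+Z(\cdot,\pi_j)$. Substituting the recursion for $Z$ gives

$$(B_{\mathbf p}\hat V_j-E_j)(s,a)=\gamma\sum_{s'}(P_{\mathbf p}-P_{\mathbf q_j})(s'|s,a)\,Z(s',\pi_j).$$

Its absolute value is at most $\gamma\kappa_j^2H^2\phi_{\max}\|\mathbf w\|=(1-\gamma)b_j$. This also bounds the Bellman residual of $\hat V_j$ for $\pi_j$ in the target, so the second claim follows by contraction. $\square$

The score $E_j-b_j$ is certified by $\hat V_j-b_j$. Indeed, (ii) is immediate, and Lem. 4 gives

$$B_{\mathbf p}(\hat V_j-b_j)\ge E_j-(1-\gamma)b_j-\gamma b_j=E_j-b_j.$$

A tangent GPI policy is greedy for these scores up to $\zeta=2\|\mathbf w\|\rho'$. By Lems. 3 and 4, for every $j$,

$$V^\pi\ge\hat V_j-b_j-H\zeta\ge V^{\pi_j}-2b_j-H\zeta.\qquad\square$$

### Proof of Theorem 5

We group tasks by their position plus a multiple of the gradient of their value. This device comes from the approximation of convex bodies (Dudley, 1974; Bronshtein and Ivanov, 1975) and from the parametrization of Minty (1962).

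**Lemma 5.** *The tasks can be partitioned into at most $C_0\alpha^{-D/2}$ Borel classes with the following property. If the library contains a task in the target's class, then tangent GPI has relative loss at most $\alpha$ at $s$.*

*Proof.* Positive rescalings of $\phi$ or of reward weights change neither the policies nor the relative loss. We may therefore assume that $\phi_{\max}=1$ and that all reward weights have $\|\mathbf w\|_\infty=1$, so $1\le\|\mathbf w\|\le\sqrt d$. Assign each task to the first of the $2d$ facets of the cube $[-1,1]^d$ that contains its reward weights, and fix one facet.

Put $\lambda=HL_\varphi\ge1$ and $\beta=3\sqrt d\,H$. Represent a task by $\theta=(\mathbf w,\lambda\mathbf p)$. Differences of such points lie in $X=X_1\times X_2$, where $X_1$ is parallel to the facet and $X_2=\mathbf 1^\perp$. These spaces have dimensions $d-1$ and $k-1$. Let $J(\theta',\theta)$ be the value at $s$, in task $\theta$, of the optimal policy of task $\theta'$.

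*Step 1: a uniform expansion.* Regard $\theta'=(\mathbf z,\lambda\mathbf q)$ as a reference task with policy $\pi'$. Abbreviate $\psi=\psi(s)$ and $\Sigma=\Sigma(s,\pi')$. We have $\|\psi\|\le H$. Eq. 1 gives $\|\tau\|\le\lambda$, so Eq. 8 gives $\|\Sigma\|\le H\lambda$.

Let $g(\theta')$ be the orthogonal projection of $(\psi,\Sigma\mathbf z/\lambda)$ onto $X$. Each of its two blocks has norm at most $\sqrt d\,H=\beta/3$. By Eq. 9,

$$\mathbf p^\top\sigma(s,\pi')\mathbf w=J(\theta',\theta')+\langle g(\theta'),\theta-\theta'\rangle+(\mathbf p-\mathbf q)^\top\Sigma(\mathbf w-\mathbf z).$$

The last term has absolute value at most $H\|\lambda(\mathbf p-\mathbf q)\|\,\|\mathbf w-\mathbf z\|\le\frac H2\|\theta-\theta'\|^2$. By Lem. 4, the left side is within $b$ of $J(\theta',\theta)$, where the penalty $b$ of this reference task satisfies

$$b\le H^3\sqrt d\,L_\varphi^2\|\mathbf p-\mathbf q\|^2\le\tfrac\beta3\|\theta-\theta'\|^2. \tag{12}$$

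Since $H/2\le\beta/6$, for all tasks $\theta,\theta'$ on the facet,

$$\big|J(\theta',\theta)-J(\theta',\theta')-\langle g(\theta'),\theta-\theta'\rangle\big|\le\tfrac\beta2\|\theta-\theta'\|^2. \tag{13}$$

*Step 2: bounding the loss by a squared distance.* Let $\theta$ be the target, let $\theta'$ be in the library, and put $\xi=\theta-\theta'$. Optimality gives $J(\theta,\theta')\le J(\theta',\theta')$. Applying Eq. 13 in both directions,

$$\begin{aligned}J(\theta,\theta)-J(\theta',\theta)&\le\big[J(\theta,\theta)-J(\theta,\theta')\big]+\big[J(\theta',\theta')-J(\theta',\theta)\big]\\&\le\langle g(\theta)-g(\theta'),\xi\rangle+\beta\|\xi\|^2.\end{aligned}$$

Define $y(\theta)=\theta+g(\theta)/(2\beta)$. By Thm. 4 and Eq. 12,

$$\begin{aligned}V^*(s)-V^\pi(s)&\le\langle g(\theta)-g(\theta'),\xi\rangle+\tfrac53\beta\|\xi\|^2\\&=2\beta\langle y(\theta)-y(\theta'),\xi\rangle-\tfrac\beta3\|\xi\|^2\\&\le3\beta\,\|y(\theta)-y(\theta')\|^2.\end{aligned} \tag{14}$$

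The last step completes the square in $\xi$.

*Step 3: counting.* The first block of $y$ lies in a ball of radius $2\sqrt d$ in an affine space of dimension $d-1$. The second lies in a ball of radius $2\lambda$ in an affine space of dimension $k-1$.

By the usual volume argument, an $n$-dimensional ball of radius $R$ is covered by at most $(1+2R/r)^n$ balls of radius $r$. Take $r=\sqrt\alpha/(9d^{1/4})$ in both blocks. The number of product cells is at most

$$\Big(1+\frac{36d^{3/4}}{\sqrt\alpha}\Big)^{d-1}\Big(1+\frac{36d^{1/4}\lambda}{\sqrt\alpha}\Big)^{k-1}\le(40d)^D\lambda^{k-1}\alpha^{-D/2}.$$

Classify each task by its facet and by the first cell that contains $y(\theta)$. Two tasks in the same class satisfy $\|y(\theta)-y(\theta')\|^2\le8r^2$. By Eq. 14, the loss is then at most $24\beta r^2\le H\alpha\le H\alpha\|\mathbf w\|$.

Finally, $Q^*$ is continuous in the task, so the first optimal action at each state is a Borel function of the task. Hence $y$ and the classes are Borel. $\square$

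For part (a), choose one task from each nonempty class.

For part (b), let $\mu_i$ be the probability of class $i$. The target's class contains no reference task with probability $\sum_i\mu_i(1-\mu_i)^N$. Each term is at most $1/N$, which proves the tail bound. With $\alpha_0=(C_0/N)^{2/D}$ and $D\ge3$, the expected relative loss is at most

$$\int_0^\infty\min\big\{1,(\alpha_0/\alpha)^{D/2}\big\}\,d\alpha=\frac D{D-2}\,\alpha_0\le3\alpha_0.$$

For an initial distribution, average $J$, $\psi$ and $\Sigma$ over $s$ in Lem. 5. All the estimates are preserved. $\square$

### Proof of Theorem 6

**Construction.** Let $\nu=\lceil(2N)^{1/D}\rceil$ and $h=1/(2k\nu)$, so that $h\ge N^{-1/D}/(8k)$. Consider the grid $\{0,h,\dots,2\nu h\}^D$. Call a point *special* if all its coordinates are odd multiples of $h$, and *ordinary* otherwise. There are $n=\nu^D\ge2N$ special points and at least $n+1$ ordinary ones.

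Write a grid point as $\mathbf m=(\mathbf u,\mathbf v)\in\mathbb R^{d-1}\times\mathbb R^{k-1}$, and set $v_k=0$. Let $\varphi=(K_1,\dots,K_k)$ consist of transition kernels, so that $L_\varphi\le k$.

An action that *plays* $\mathbf m$ leads under $K_i$ to an absorbing state $o_{\mathbf m,i}$. Every transition into that state, including its self-loop, has features $(\mathbf u,\ v_i-\|\mathbf m\|^2/2)$. In a task with $\mathbf z=(\mathbf z',z_d)$ and $\mathbf q=(\mathbf q',q_k)$, playing $\mathbf m$ has value $Hf(\mathbf m)$, where

$$f(\mathbf m)=\langle\mathbf u,\mathbf z'\rangle+z_d\big(\langle\mathbf v,\mathbf q'\rangle-\|\mathbf m\|^2/2\big).$$

The actions are the ordinary points and one extra action $\star$, which is last in the order. There is a state $s_{\mathbf m}$ for each special point $\mathbf m$, and a state $s_\emptyset$. In all these states, an ordinary action plays its own point. The action $\star$ plays $\mathbf m$ in $s_{\mathbf m}$, and plays the ordinary point $\mathbf 0$ in $s_\emptyset$.

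At $s_0$, each special point $\mathbf m$ is assigned a distinct action, which leads to $s_{\mathbf m}$. All other actions lead to $s_\emptyset$. These transitions have zero reward features.

**A reference task reveals at most one special point.** Say that a task *reveals* $\mathbf m$ if its policy takes $\star$ in $s_{\mathbf m}$. This requires $f(\mathbf m)\ge f(\mathbf m\pm h\mathbf e_i)$ for every coordinate vector $\mathbf e_i$, because these neighbors are ordinary.

- If $z_d<0$, then $f$ is strictly convex, so the requirement fails.
- If $z_d=0$, then $f$ is linear and nonconstant because $\mathbf z\ne0$, so it fails again.
- If $z_d>0$, then $f(\mathbf m)=\frac{z_d}2(\|\mathbf x\|^2-\|\mathbf m-\mathbf x\|^2)$ with $\mathbf x=(\mathbf z'/z_d,\mathbf q')$. The requirement becomes $\|\mathbf m-\mathbf x\|_\infty\le h/2$, which at most one special point satisfies.

Suppose no reference task reveals $\mathbf m$. Then every $\pi_j$ takes the same ordinary action in $s_{\mathbf m}$ as in $s_\emptyset$. At $s_0$, the action assigned to $\mathbf m$ therefore has the same $\tau_j$ and $\sigma_j$ as an action leading to $s_\emptyset$.

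**The cost of missing a special point.** Associate with each special point $\mathbf m=(\mathbf u,\mathbf v)$ the task

$$\mathbf w=(\mathbf u,1),\qquad\mathbf p=\Big(\mathbf v,\ 1-\sum_{i<k}v_i\Big).$$

For this task $\mathbf x=\mathbf m$, and $\mathbf m$ can be played only in $s_{\mathbf m}$. Every other grid point is at distance at least $h$. Any other action at $s_0$ therefore loses at least $\gamma Hh^2/2$. Since $\phi_{\max}\|\mathbf w\|$ is bounded in terms of $d$ and $k$, the relative loss is at least $c_0\gamma N^{-2/D}$.

**Part (a).** Draw the tasks uniformly from those associated with special points. Independently, assign actions at $s_0$ by a uniformly random injection. With probability at least $1-N/n\ge1/2$, the target's point is not revealed.

Condition on the library, on such a target, and on the actions assigned to the revealed points. The input of the rule is then fixed, while the correct action is uniform over at least $|\mathcal A|-N\ge2$ actions. The rule thus errs with total probability at least $1/4$. By averaging, the same holds for some fixed assignment.

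**Part (b).** Fix any assignment. Given the library, take as target the task of an unrevealed special point. Its correct action at $s_0$ has the same score as an action leading to $s_\emptyset$. Hence some greedy policy does not choose it. $\square$

## Appendix B. Related Work

The closest work is Nikulski et al. (2026), to whom the model, robust SFs and Eq. 2 are due. Abdolshah et al. (2021) also study GPI when both rewards and dynamics differ. They fit SFs with samples from the target, and their bound contains differences of unknown value functions. For shared dynamics, Alegre et al. (2022) construct libraries that contain an optimal policy for every linear reward. Thm. 5 concerns approximate libraries, allows the dynamics to vary, and bounds the size independently of the state space.

Pessimism as a protection against distant source tasks appears in Zhang et al. (2025). For a shared reward, they compute the fixed point of a maximum of robust Bellman operators built from the source domains. Calibrated GPI follows the same principle with closed-form corrections to stored features, so a new target needs no fixed-point computation. The factors $H_j$, and the use of a state that leaks probability to an absorbing state in Thm. 3, follow Lobel and Parr (2024). Their tightness result concerns the evaluation of one policy, whereas Thm. 3 concerns the loss of any zero-shot rule.

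The derivative of a value function with respect to its kernel is classical (Schweitzer, 1968; see also Metelli et al., 2018). Tangent SFs store this derivative for all reward weights at once. Chapman et al. (2025) obtain errors quadratic in a context shift by linearizing the model and then training a context-dependent policy on it. Thm. 4 instead composes a fixed finite library without further training.

Modi et al. (2018) cover a task space with balls determined by Lipschitz constants, which gives exponent $D$. Cho et al. (2026) also obtain exponent $D$, for a loss measured relative to source performance. The exponent $D/2$ is familiar from the approximation of convex bodies (Dudley, 1974; Bronshtein and Ivanov, 1975), of semiconvex functions (Gaubert et al., 2011) and, for $D=1$, of solution paths (Giesen et al., 2012). We use that geometry in Lem. 5. The contribution of Thms. 4–6 is that a zero-shot GPI rule attains this exponent under joint changes of reward and dynamics, including with a sampled library, and that the stored features do not allow a better one.
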